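# The global convergence of the BFGS algorithm with backtracking on convex objective functions: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classical BFGS algorithm with the monotone Armijo backtracking linesearch and no curvature condition. The objective function is convex, has a bounded level set, and has a Hessian that is Hölder continuous with exponent $\nu$ on bounded sets. If $\nu\ge(\sqrt5-1)/2$, the function values converge to the minimum for every starting point and every positive definite initial matrix. For each smaller $\nu$ and each choice of the linesearch parameters, we construct such a function, in a dimension depending on $\nu$, on which the iterates converge to a nonstationary point. Thus $(\sqrt5-1)/2$ is the exact threshold for convergence in all dimensions.

*MSC:* 90C30; 90C53; 65K05

*Keywords:* BFGS algorithm; Backtracking linesearch; Global convergence; Convex function; Counterexample

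## 1. Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is convex and twice continuously differentiable, with gradient $g$ and Hessian $G$. Norms are Euclidean, and $g_k$ stands for $g(x_k)$.

The BFGS algorithm sets $x_{k+1}=x_k+\alpha_kd_k$ with $d_k=-B_k^{-1}g_k$, and updates
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1.2}$$
We choose the stepsize by the following rule.

*Backtracking linesearch.* Given $\varepsilon_1,\rho\in(0,1)$, let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
$$f(x_k+\alpha d_k)\le f(x_k)+\varepsilon_1\alpha g_k^Td_k. \tag{1.3}$$

Powell [1] proved global convergence on convex $C^2$ functions with a bounded level set when the linesearch enforces (1.3) together with the Wolfe curvature condition. Complexity bounds for that linesearch appear in [2]. For backtracking, the results of Werner [3] and of Byrd and Nocedal [4] require uniform convexity. Han and Liu [5] treated convex functions with a nonmonotone search and the weakened curvature condition
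$$g_{k+1}^Td_k\ge\max\{\varepsilon_2,\,1-\|s_k\|^{a}\}\,g_k^Td_k,\qquad a<1. \tag{1.4}$$
Liu, Yao and Wei [6] combined this search with a modified update, assuming uniform convexity and, for superlinear convergence, a Hölder condition on the Hessian. They point out the division in the theory: Wolfe-type searches are used for convex functions, and backtracking for uniformly convex ones. Convexity can be dropped if the update is safeguarded [7]. The unmodified algorithm can fail on nonconvex functions [8,9] and on nonsmooth convex functions [10].

We ask whether, for convex functions, a condition such as (1.4) can be omitted altogether. The answer depends on the Hölder exponent $\nu$ of the Hessian. For convex functions with a bounded level set, convergence is guaranteed in all dimensions if and only if
$$\nu\ \ge\ \nu_*:=\frac{\sqrt5-1}{2}.$$

The threshold comes from two estimates. Put $p=2+\nu$, and suppose that the algorithm stalls. In $N$ updates, the suitably normalized search directions have total variation $O(N^{p/(p-1)})$. To keep the steps short by backtracking, they need a total variation much larger than $N^{2-1/p}$. The two exponents coincide at $\nu=\nu_*$.

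The trace and determinant estimates below follow [1]. The use of $1/(g_k^TB_k^{-1}g_k)$ together with the trace of an inverse matrix goes back to Powell's work on exact linesearches [11]. As in [8,9], the counterexample prescribes the iterations first and builds the function afterwards.

Section 2 states the algorithm. Section 3 proves convergence for $\nu\ge\nu_*$, and Section 4 proves nonconvergence for $\nu<\nu_*$. The last section lists the questions left open.

## 2. The algorithm

**Algorithm 2.1 (BFGS with backtracking).**

*Step 0:* Take $x_0\in\mathbb R^n$ and a symmetric positive definite $B_0$. Put $k:=0$.

*Step 1:* Stop if $g_k=0$.

*Step 2:* Compute $d_k=-B_k^{-1}g_k$.

*Step 3:* Find $\alpha_k$ by backtracking and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4:* If $y_k^Ts_k>0$, apply (1.2). Otherwise put $B_{k+1}=B_k$.

*Step 5:* Increase $k$ by one and return to Step 1.

For convex $f$, the equality $y_k^Ts_k=0$ means that $g$ is constant along the step. This never happens in the example of Section 4.

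We often omit the index $k$ and write $+$ for $k+1$. Define
$$T=\frac1{g^TB^{-1}g},\qquad v=Td,\qquad \Delta=\frac{\alpha}{T},\qquad r=y^Tv,\qquad \bar B=B-Tgg^T .$$
Then $g^Tv=-1$, $s=\Delta v$ and $y^Ts=r\Delta$. The matrix $\bar B$ is positive semidefinite with kernel spanned by $v$, and (1.2) reads $B_+=\bar B+yy^T/(r\Delta)$.

Let $R_x(s)=f(x+s)-f(x)-g(x)^Ts$. Condition (1.3) becomes
$$R_x(\Delta v)\le(1-\varepsilon_1)\Delta. \tag{2.1}$$
By convexity, $\alpha\in\{1,\rho,\dots\}$ is the backtracking stepsize exactly when it passes this test and either $\alpha=1$ or $\alpha/\rho$ fails it.

## 3. Global convergence

**Assumption (A).**

(i) $f$ is convex and twice continuously differentiable.

(ii) The level set $L_0=\{x: f(x)\le f(x_0)\}$ is bounded.

(iii) $G$ is Hölder continuous with exponent $\nu\in(0,1]$ on bounded sets.

From now on $p=2+\nu$. We begin with an algebraic identity.

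**Lemma 3.1.** *Let $K=B^{-1}-vv^T/T$. Then $K$ is positive semidefinite, and every update (1.2) with $r>0$ satisfies*
$$K_+=K+r\Delta\,vv^T-\frac{(v_+-v)(v_+-v)^T}{T_+}. \tag{3.1}$$

**Proof.** Semidefiniteness follows from the Cauchy–Schwarz inequality, and $Kg=0$. The inverse form of (1.2) is
$$B_+^{-1}=(I-vy^T/r)K(I-yv^T/r)+\Delta vv^T/r .$$
Since $(I+vg^T)v=0$ and $(I+vg^T)K=K$, we get $K=(I+vg^T)B_+^{-1}(I+gv^T)$. The secant equation $B_+^{-1}y=s$ gives
$$B_+^{-1}g=-v_+/T_+-\Delta v,\qquad g^TB_+^{-1}g=1/T_++(2-r)\Delta .$$
Expanding the product and substituting these expressions yields (3.1). □

For the rest of this section, Assumption (A) holds, and we suppose that the run is infinite with
$$\lim f(x_k)>\min f. \tag{3.2}$$
The letters $c,C$ denote positive constants that may depend on the run. By convexity and (3.2), $c\le\|g_k\|\le C$, so $\|v_k\|\ge c$. By (1.3), $\sum\Delta_k<\infty$.

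Let $\psi_k$ be the largest $t$ with $R_{x_k}(tv_k)\le(1-\varepsilon_1)t$. Since $G$ is bounded on $L_0$,
$$c\|v_k\|^{-2}\le\psi_k\le C,\qquad \Delta_k\le\psi_k,\qquad \Delta_k>\rho\psi_k\ \text{ if }\alpha_k<1. \tag{3.3}$$
While updates are skipped, $g,B,T,v$ stay fixed, so (3.3) bounds $\Delta_k$ away from zero. Hence infinitely many updates are performed.

We renumber the iterations, counting only those with an update. With $\hat x_k=x_k+s_k$, we then have $x_{k+1}=\hat x_k+\tau_kv_{k+1}$ for some $\tau_k\ge0$, and $g$ is constant on $[\hat x_k,x_{k+1}]$.

**Lemma 3.2.** *We have $\sum_{k\le N}T_k\le CN$. Moreover, at most $C\sqrt N$ indices $k<N$ satisfy $\mu_k>2$, where $\mu_k=r_k/(\Delta_kT_{k+1})$.*

**Proof.** Convexity gives $\|y\|^2\le Cy^Ts$, so $\operatorname{Tr}B_+\le\operatorname{Tr}B-T\|g\|^2+C$. This proves the first claim and $\operatorname{Tr}B_N\le CN$.

The formula $\det B_+=\det B\cdot y^Ts/(s^TBs)$ can be written as $\det B_+/T_+=\mu\det B/T$. Since $\det B/T\le\|g\|^2(\operatorname{Tr}B)^{n-1}$, we obtain $\sum_{k<N}\log\mu_k\le C\log(N+1)$.

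The inequality $(g_+^Ts)^2\le(g_+^TB_+^{-1}g_+)(s^TB_+s)$ gives
$$\sqrt\mu\ge|1-r|\ge1-\sqrt r=1-\sqrt{\mu\Delta T_+}.$$
Hence $\log\mu\ge-2\sqrt{\Delta T_+}$. By the Cauchy–Schwarz inequality, the negative parts of $\log\mu_k$, $k<N$, sum to at most $C\sqrt N$. The positive parts therefore obey the same bound. □

**Lemma 3.3.** *Each step satisfies*
$$r\le C\|v\|^{1/p},\qquad \Delta\max_{0\le t\le1}v^TG(x+ts)v\le 2r+C\left(r^\nu\|s\|^p/\Delta\right)^{1/(1+\nu)}. \tag{3.4}$$

**Proof.** The function $\phi(t)=s^TG(x+ts)s$ is nonnegative and has Hölder constant at most $H=C\|s\|^p$. Also $\int_0^1\phi=r\Delta$ and $\int_0^1(1-t)\phi=R_x(s)\le\Delta$.

For $0<\theta\le1/2$, the integral of $\phi$ over $[0,1-\theta]$ is at most $\Delta/\theta$. Comparing $[1-\theta,1]$ with $[1-2\theta,1-\theta]$ gives $r\Delta\le2\Delta/\theta+H\theta^{p-1}$. As $\|s\|$ is bounded, $H\le C\Delta\|v\|$. The choice $\theta=c\|v\|^{-1/p}$ proves the first bound.

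If $m=\max\phi$, then $\phi\ge m/2$ on an interval of length at least $\min\{1,(m/2H)^{1/\nu}\}$. Thus $m\le2r\Delta+2((r\Delta)^\nu H)^{1/(1+\nu)}$, which is the second bound. □

**Lemma 3.4.** *Let $V_N=\|v_0\|+\sum_{k<N}\|v_{k+1}-v_k\|$. Then*
$$\sum_{k<N}\Delta_k\|v_k\|^2\le CV_N,\qquad V_N\le CN^{p/(p-1)}. \tag{3.5}$$

**Proof.** Put $\hat x_{-1}=x_0$. Then $\Delta_k\|v_k\|^2\le(\hat x_k-\hat x_{k-1})^Tv_k$. Summation by parts and the boundedness of $L_0$ give the first inequality.

Take traces in (3.1), and use (3.4) and $\|v_k\|\le V_N$. This gives
$$\sum_{k<N}\frac{\|v_{k+1}-v_k\|^2}{T_{k+1}}\le\operatorname{Tr}K_0+\sum_{k<N}r_k\Delta_k\|v_k\|^2\le CV_N^{1+1/p}.$$
By the Cauchy–Schwarz inequality and Lemma 3.2, $V_N^2\le CNV_N^{1+1/p}$. □

Now let $\nu\ge\nu_*$, fix a sufficiently small $\eta>0$, and let $N\to\infty$. Call an index $k$ *regular* if $N\le k<2N$ and
$$\mu_k\le2,\qquad T_k,T_{k+1}\le N^\eta,\qquad \Delta_k\le N^{\eta-1},\qquad \Delta_k\|v_k\|^2\le N^{1/(p-1)+\eta}.$$
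By Lemmas 3.2 and 3.4 and $\sum\Delta_k<\infty$, only $O(N^{1-\eta})$ indices in $[N,2N)$ are not regular.

At a regular index, $\alpha_k=\Delta_kT_k<1$ and $r_k\le2N^{2\eta-1}$. Furthermore,
$$r^\nu\|s\|^p/\Delta=r^\nu\Delta^{\nu/2}(\Delta\|v\|^2)^{p/2}\le CN^{-3\nu/2+p/(2p-2)+O(\eta)}.$$
The exponent is negative for small $\eta$, because $p/(p-1)\le1+\nu<3\nu$. So (3.4) gives, uniformly over regular $k$,
$$\Delta_k\,v_k^TG(x)v_k=o(1),\qquad x\in[x_k,\hat x_k]. \tag{3.6}$$

The next lemma says that either the longest acceptable step shrinks or the direction changes substantially.

**Lemma 3.5.** *Let $\vartheta=1-\rho/2$ and let $N$ be large. If $k$ and $k+1$ are regular and $\psi_{k+1}>\vartheta\psi_k$, then*
$$\|v_{k+1}-v_k\|\ge c\,\Delta_k^{-(p-1)/p}.$$

**Proof.** By (3.3), $\Delta_k\le C\Delta_{k+1}$. Put
$$t=\vartheta\psi_k,\qquad t'=\psi_k-\Delta_k,\qquad \lambda=\frac{t'}t\le\frac{1-\rho}{\vartheta}<1,\qquad e=\frac{t'(v_k-v_{k+1})}{1-\lambda},$$
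and write $R=R_{\hat x_k}$. Since $t<\psi_{k+1}$ and $g$ is constant on $[\hat x_k,x_{k+1}]$, we have $R(tv_{k+1})\le(1-\varepsilon_1)t$. As $t'v_k=\lambda tv_{k+1}+(1-\lambda)e$, convexity gives
$$R(t'v_k)\le(1-\varepsilon_1)t'+R(e).$$
On the other hand, $R_{x_k}(s_k)\le r_k\Delta_k$, so
$$R(t'v_k)=R_{x_k}(\psi_kv_k)-R_{x_k}(s_k)-t'r_k\ge(1-\varepsilon_1-r_k)\psi_k .$$
Therefore $R(e)\ge(1-\varepsilon_1-o(1))\Delta_k$.

If $\tau_k=0$, then (3.6) applies at $\hat x_k$ to both $v_k$ and $v_{k+1}$. If $\tau_k>0$, then $G(\hat x_k)v_{k+1}=0$. In both cases $e^TG(\hat x_k)e=o(\Delta_k)$.

For $\|e\|\le1$, Taylor's formula now gives $R(e)\le o(\Delta_k)+C\|e\|^p$. Thus $\|e\|^p\ge c\Delta_k$, and this also holds if $\|e\|>1$. Since $\|e\|\le C\Delta_k\|v_{k+1}-v_k\|$, the lemma follows. □

**Theorem 3.6.** *Let Assumption (A) hold with $\nu\ge(\sqrt5-1)/2$. For any $\varepsilon_1,\rho\in(0,1)$ and any symmetric positive definite $B_0$, Algorithm 2.1 either stops at a minimizer or satisfies $f(x_k)\to\min f$ and $g_k\to0$.*

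**Proof.** Suppose that (3.2) holds. Divide the integers in $[N,2N)$ into consecutive groups. End a group at $k$ if

(a) $k$ or $k+1$ is not regular, or

(b) both are regular and $\psi_{k+1}>\vartheta\psi_k$.

Inside a group, $\psi_{i+1}\le\vartheta\psi_i$. By (3.3) and (3.5), each group has $O(\log N)$ elements. The groups of type (a) therefore contain $o(N)$ indices in total.

Let $q=(p-1)/p$. In a group of type (b) ending at $k$, all indices are regular, so $\Delta_i\ge\rho\vartheta^{i-k}\Delta_k$. By Lemma 3.5, the sum of $\Delta_i^{-q}$ over this group is at most $C\|v_{k+1}-v_k\|$.

Let $\mathcal I$ be the union of the groups of type (b). Then $|\mathcal I|\ge N/2$ for large $N$, and Jensen's inequality and (3.5) give
$$(N/2)^{2-1/p}\Big(\sum_{i\ge N}\Delta_i\Big)^{-q}\le\sum_{i\in\mathcal I}\Delta_i^{-q}\le CV_{2N}\le CN^{p/(p-1)} .$$
The inequality $2-1/p\ge p/(p-1)$ is equivalent to $\nu^2+\nu\ge1$, which holds. Hence $\sum_{i\ge N}\Delta_i\ge c$ for all large $N$, contradicting $\sum\Delta_i<\infty$.

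So $f(x_k)\to\min f$. Every cluster point is then a minimizer, and $g_k\to0$. □

## 4. Nonconvergence below the threshold

Fix $0<\nu<\nu_*$ and $\varepsilon_1,\rho\in(0,1)$. The construction combines two operations.

- The first builds a large eigenvalue of $B$ through many short steps. A very small eigenvalue lets the direction oscillate, so that backtracking keeps these steps short.
- The second spends the large eigenvalue to make a small eigenvalue still smaller.

When $\nu<\nu_*$, the second operation can supply what the first one needs indefinitely.

A *formal run* starts from $x_0,g_0,B_0$ and applies the BFGS formulas with prescribed $\alpha_k\in\{1,\rho,\dots\}$ and prescribed $y_k$ such that $y_k^Ts_k>0$. A convex function $\varphi$ *realizes* it if $\nabla\varphi(x_{k+1})-\nabla\varphi(x_k)=y_k$ and the test (2.1), with the remainder of $\varphi$, selects $\alpha_k$. Adding an affine function preserves these properties. We normalize $\varphi$ and $\nabla\varphi$ to vanish at the first point.

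Fix $\kappa$ with $\max\{0,1-\varepsilon_1/\rho\}<\kappa<1-\varepsilon_1$. The linesearch selects any step for which
$$R_x(s)=\kappa\Delta,\qquad r\ge1-o(1). \tag{4.1}$$
Indeed, (2.1) holds, while convexity gives $R_x(s/\rho)\ge\kappa\Delta+(1/\rho-1)r\Delta>(1-\varepsilon_1)\Delta/\rho$.

Write $\operatorname{Lip}\varphi=\sup\|\nabla\varphi\|$, and let $[\varphi]$ be the global $\nu$-Hölder constant of $\nabla^2\varphi$. Fix a smooth convex $\Sigma$ with $\Sigma(t)=\max\{t,0\}$ for $|t|\ge1$, and put
$$\max\nolimits_\epsilon(a,b)=a+\epsilon\,\Sigma((b-a)/\epsilon).$$
This lies between $\max(a,b)$ and $\max(a,b)+\epsilon$. It equals $\max(a,b)$ where $|a-b|\ge\epsilon$.

**Lemma 4.1.** *If $a,b$ are convex with Lipschitz constants at most $\lambda$, then so is $\max_\epsilon(a,b)$, and*
$$[\max\nolimits_\epsilon(a,b)]=O\big([a]+[b]+\lambda^p/\epsilon^{p-1}\big).$$

**Proof.** The function $\max_\epsilon$ is jointly convex, and its two partial derivatives are nonnegative with sum one. This gives the first claim. For the second, rescale so that $\lambda=\epsilon=1$ and put $u=b-a$. Then $\|\nabla^2u\|=O(1+[u])$, and the bound follows from $\nabla^2\Sigma(u)=\Sigma'(u)\nabla^2u+\Sigma''(u)\nabla u\nabla u^T$. □

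Let $e_0,e_1$ be the first two coordinate vectors, $Z=e_0^\perp$ and $E=\{e_0,e_1\}^\perp$. We shall always have $\|g-e_0\|\le1/5$. There is then a unique decomposition
$$B=P\pi\pi^T+S,\qquad g=\pi+\tilde g,\qquad Se_0=0,\quad \tilde g\in Z,$$
in which $\pi$ is a multiple of $Be_0$ and $S$ is positive definite on $Z$.

Let $\tilde d,\tilde s$ be the orthogonal projections of $d,s$ on $Z$. Since $g^Ts=-\Delta$, we have $\|s\|=O(\Delta+\|\tilde s\|)$. For $\tilde g\ne0$, with inverses taken on $Z$, define
$$\gamma=\tilde g^TS^{-1}\tilde g,\qquad \theta=\frac{P\gamma}{1+P\gamma},\qquad \hat P=\theta P,\qquad \hat g=\tilde g/\theta,\qquad \bar S=S-\tilde g\tilde g^T/\gamma .$$

**Lemma 4.2.** (i) *We have $\tilde d=-S^{-1}\tilde g$, $\ 1/T=1/P+\gamma=\gamma/\theta$, $\ \Delta=-\hat g^Ts$, and*
$$\bar B=\hat P(g-\hat g)(g-\hat g)^T+\bar S. \tag{4.2}$$
(ii) *If $y\in Z$, then $P_+=\hat P$, $\ \tilde g_+=\hat g+y$ and $S_+=\bar S+yy^T/y^Ts$.*

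(iii) *Let $d'\in Z$ and $r,\xi>0$ satisfy*
$$r(1-r)\Delta=-\xi r\,\hat g^Td'-\xi^2d'^T\bar Sd' . \tag{4.3}$$
*Then $y=-r\hat g-\xi\bar Sd'$ gives $y^Ts=r\Delta$ and $\tilde d_+=(\xi/r)d'$.*

**Proof.** The equation $Bd=-g$ splits into $P\pi^Td=-1$ and $Sd=-\tilde g$. This gives the first three formulas. Formula (4.2) follows by expansion, using $T=(1-\theta)P=\theta/\gamma$, and it implies (ii).

In (iii), $\bar Ss=0$ gives $y^Ts=r\Delta$, and (4.3) says that $\xi y^Td'=r(1-r)\Delta$. Hence $\xi S_+d'=\xi\bar Sd'+(1-r)y=-r\tilde g_+$. □

An *idle step* has $\alpha=1$ and $y=-\lambda\hat g$, with $\lambda>0$ very small. By Lemma 4.2, $\tilde d_+=(1/\lambda-1)\tilde d$ and $\bar S_+=\bar S$. As $\lambda\to0$, we have $T_+\to0$, while $\hat P$ and $\hat g$ change by scalar factors tending to one. So after an idle step, any length of $\tilde s$ is available up to a factor $\rho$.

Suppose that an affine piece $\ell$ is active at both ends of an idle step from $x_k$. We realize the step by adding $\max_{\lambda\Delta/4}(0,\,y^T(x-x_k)-\lambda\Delta/2)$ to $\ell$, and the corresponding affine term to the later pieces. Both seminorms of the added function are $O(\lambda)$. We take $\lambda$ so small that these effects are absorbed in the error terms, and we do not display them.

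We now fix the parameters. The condition $\nu<\nu_*$ is equivalent to $(3-2/p)(p-1)<p+1$. So we can choose $\eta\in(0,1/100)$ with
$$\Big(3-\frac2p+11\eta\Big)\frac{p-1}{p+1}+6\eta<1. \tag{4.4}$$
Put $J=\lceil(3-2/p)/\eta\rceil+10$ and $n=2^{J-1}+3$.

The run will consist of stages $j=j_0,j_0+1,\dots$. Stage $j$ uses $t=t_j=1/j!$ and a number $N$ with $N^{-2\delta}\le t\le N^{-\delta}$. The symbols $o,O,\sim,\asymp$ refer to $j\to\infty$ and are uniform in the other data. We write $X\approx X'$ if $X/X'$ lies between two fixed powers of $t$.

Only finitely many powers of $t$ and $N$ are compared below, and their exponents do not depend on $\delta$. We fix $\delta>0$ so small that, in each comparison, a positive power of $N$ dominates the power of $1/t$.

A *standard position* for stage $j$ is a pair $(g,B)$ with
$$\hat g=-w/U,\qquad \bar S=A,\qquad t^{-2}\le U\le t^{-9},\qquad \hat P\ge j^{13/2}U/t,\qquad T\le1 . \tag{4.5}$$
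Here $w\in e_1+E$, and $A$ is positive definite on $E$ and zero on $E^\perp$. The reciprocals of the eigenvalues of $A$ on $E$ are called *reserves*. The bounds $\|w-e_1\|\le1/5$ and $\|g-e_0\|\le1/5$ are assumed throughout and verified in Theorem 4.6.

In a standard position, $\tilde d=(U/T)e_1$. So we can take a *long step* with $\tilde s=\tau e_1$, where $\rho t<\tau\le t$. It has $\Delta=\tau/U$. Put $\beta=1/(U\tau)$.

A *stage* consists of a long step, with $y\in Z$ and $y=(w+o(1))/U$, followed by a finite formal run called its *block*. We require the following.

(S1) The block ends in a standard position for stage $j+1$, whose data satisfy $U_+/U\to\infty$ and $w_+=w+O(t)$.

(S2) The block has diameter $o(t_{j+1})$.

(S3) The block is realized by a function $\varphi_j$ with $\operatorname{Lip}\varphi_j=O(t^{10})$ and $[\varphi_j]=O(t^3)$.

**Lemma 4.3.** *If $j_0$ is large, every infinite sequence of stages is a run of Algorithm 2.1 on a function satisfying Assumption (A). Its iterates converge.*

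**Proof.** In this proof, $s_j,y_j,\Delta_j$ refer to the long step of stage $j$, and $x^j$ is its endpoint. By (S2), the iterates converge and stay within $O(t_{j_0})$ of $x_0$. Put
$$m_j(x)=\tfrac12\big(y_j^T(x-x^j)+\kappa\Delta_j\big).$$
Let $x$ be an iterate before long step $j$, and let $i\le j$ be the first long step after $x$. Then $x^j-x=s_i+o(t_i)$ and $y_j^Ts_i\sim\tau_i/U_j$. If $x$ comes after long step $j$, then $x-x^j=o(t_j)$. So $m_j$ is negative at the earlier iterates and positive at the later ones. At every iterate,
$$|m_j(x)|\ge \mathrm{const}\cdot(t_j+\|x-x^j\|)/U_j . \tag{4.6}$$

Let $\ell_j$ be the tangent plane of $\varphi_j$ at the end of block $j$. For a small fixed $\epsilon>0$, define
$$\Phi_j=\max\nolimits_{\epsilon\Delta_{j+1}}(\varphi_j,\ \ell_j+m_{j+1}),\qquad \Psi_j=\max\nolimits_{\epsilon\Delta_j}(0,\ m_j+\Phi_j).$$
Since $\varphi_j\ge\ell_j$, we have $\Phi_j=\varphi_j$ near the iterates of block $j$. At later iterates, $\varphi_j-\ell_j=O(t_j^{10}t_{j+1})=o(\Delta_{j+1})$, so $\Phi_j=\ell_j+m_{j+1}$ near them.

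Also $\Phi_j(x^j)=0$ and $\operatorname{Lip}\Phi_j=O(1/U_{j+1})=o(1/U_j)$. By (4.6), $\Psi_j$ vanishes near the iterates before long step $j$ and equals $m_j+\Phi_j$ near all the others.

Lemma 4.1 gives $\operatorname{Lip}\Psi_j=O(t_j^2)$ and $[\Psi_j]=O(t_j^{3-p})$. Both bounds are summable, so
$$f(x)=g_0^Tx+\max\nolimits_{\epsilon\Delta_{j_0}}(0,m_{j_0}(x))+\sum_{j\ge j_0}\Psi_j(x)+\max\{\|x-x_0\|^2-1,0\}^3$$
satisfies Assumption (A). For each $j$ we have, on all of $\mathbb R^n$,
$$f\ \ge\ g_0^Tx+2\sum_{i\le j}m_i+\sum_{i<j}\ell_i+\varphi_j ,$$
with equality near the iterates of block $j$. Thus $f$ has the prescribed gradients, and it preserves all acceptances and rejections inside the blocks. The long steps satisfy (4.1). □

**Lemma 4.4.** *In a standard position, let $q\in E$ be a unit eigenvector of $A$ with reserve $h\ge N^{(J-1)\eta}$. There is a stage after which*
$$\hat P_+\ge\min\{N^\eta\hat P/5,\ N/2\},$$
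*and $A$ is unchanged except that $h$ is multiplied by $1+o(1)$.*

**Proof.** Take the long step with $y=(1-j^{-3})w/U$. Afterwards,
$$S=A+(1-j^{-3})\beta ww^T,\qquad \tilde g=-w/(j^3U),\qquad \gamma\sim\tau/(j^6U).$$
By (4.5), $\theta\to1$. Hence $\hat g=-w/U'$ with $U'\sim j^3U$, the matrix $\bar S$ is still $A$, and $\hat P$ changes by a factor $1+o(1)$. Also $U'/T\asymp t/j^3$. If now $\hat P>N$, one idle step is a suitable block. So assume $\hat P\le N$.

*The block.* Number its iterates from $0$, and put
$$\sigma=t^5,\qquad u=\sigma(g_0+2w/U'),\qquad \Lambda=\hat P/(4\sigma^2),\qquad \bar k=\lceil N^\eta\Lambda\rceil,$$
$$\bar\Delta=N^{-1-2\eta},\qquad \bar\zeta=N^{-1/p},\qquad \bar z=(N^{1+2\eta}h)^{-1/2}.$$
Since $h\ge N^{3-2/p+9\eta}$,
$$(\Lambda+\bar k)\bar z^2h=o(1),\qquad \bar\zeta/\bar\Delta=o(\sigma N^{-\eta}h\bar z),\qquad \bar z\bar\zeta\le N^{-2}. \tag{4.7}$$
Write $a_k=u^Tv_k$ and $b_k=q^Tv_k$, so that $a_0=\sigma$ and $b_0=0$. We take $\bar k$ steps with
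$$y_k=\Delta_ka_k(u+z_kq),\qquad |z_k|\le\bar z,$$
and with $\alpha_0=1$. We claim that the $z_k$ and the other stepsizes can be chosen so that $b_{\bar k}=0$ and
$$a_k\sim\frac{\sigma\Lambda}{\Lambda+k}\quad(k\le\bar k),\qquad \tfrac12\rho\bar\Delta\le\Delta_k\le2\bar\Delta,\quad q^T(x_{k+1}-x_0)=(-1)^{k+1}\bar\zeta\quad(1\le k<\bar k). \tag{4.8}$$

*Exact recurrences.* Let $Q=[u\ \ q]$, $\mathbf a=(a,b)^T$, $\mathbf y=\Delta a(1,z)^T$ and $A'=A-qq^T/h$. By (4.2), the representation
$$\bar B=(Q+g\mathbf a^T)M(Q+g\mathbf a^T)^T+A' \tag{4.9}$$
holds initially with $M=\operatorname{diag}(\Lambda,1/h)$. Put $\mathbf m=M\mathbf a$ and $\omega=\mathbf a^TM\mathbf a$, and define
$$M_+=M-\mathbf y\mathbf m^T-\mathbf m\mathbf y^T+\omega\mathbf y\mathbf y^T+\frac{a}{a+zb}\begin{pmatrix}1&z\\z&z^2\end{pmatrix},\qquad \mathbf m_+=\mathbf m-\omega\mathbf y. \tag{4.10}$$
Substitute $g=g_+-Q\mathbf y$ in (4.9) and complete the square. With $\mathbf a_+=M_+^{-1}\mathbf m_+$, we get
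$$B_+=(Q+g_+\mathbf a_+^T)M_+(Q+g_+\mathbf a_+^T)^T+A'+(\omega-\omega_+)g_+g_+^T .$$
The first two terms together have rank at most $n-1$. Hence their sum is $\bar B_+$, and $\mathbf a_+=Q^Tv_+$. So (4.9) persists, and $\omega_+=\omega-T_+<\omega$. Computing $M_+\mathbf a$ and $s^TB_+v_+$ gives
$$(1-r)\mathbf a_+=\mathbf a-aM_+^{-1}(1,z)^T,\qquad (1-r)T_+=a(a_++zb_+). \tag{4.11}$$

*Proof of the claim.* Suppose that $a_i$ is within a factor two of $\sigma\Lambda/(\Lambda+i)$ for $i\le k$, and that $\Delta_i$ and $\Delta_ib_i$ have the required values for $i\le k$. Then $b_i=O(\bar\zeta/\bar\Delta)$. By (4.7),
$$\bar zb_i=o(a_i),\qquad b_i=o(a_ih\bar z),\qquad 0<r_i=o(1).$$
Moreover $D:=\sum_{i\le k}\Delta_ia_i=o(\sigma)$, and $\omega\le\Lambda\sigma^2$.

Summing (4.10) from the start gives, at each time $i\le k+1$ and for every admissible $z_k$,
$$\mathbf m_1\sim\Lambda\sigma,\qquad \mathbf m_2=O(\Lambda\sigma^2D\bar z),\qquad M_{11}\sim\Lambda+i,\qquad M_{22}\sim1/h .$$
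At time $k$ we have $M_{12}=(\mathbf m_2-M_{22}b_k)/a_k=o(\bar zM_{11})$. One step of (4.10) changes $M_{12}$ by $o(\bar z\Lambda)$, so this estimate also holds at time $k+1$. By (4.7), $\det M\sim M_{11}/h$. Now (4.11) gives
$$a_{k+1}\sim a_k,\qquad b_{k+1}=-a_kh\,(z_k+o(\bar z)),\qquad T_{k+1}\sim a_k^2 .$$

Fix $\alpha_{k+1}$ with $\rho\bar\Delta<\alpha_{k+1}/a_k^2\le\bar\Delta$. By (4.7) and the intermediate value theorem, $z_k$ can be chosen to give $\Delta_{k+1}b_{k+1}$ any value in $[-2\bar\zeta,2\bar\zeta]$. At the last step we choose $b_{\bar k}=0$ instead. Finally,
$$a_{k+1}=(\mathbf m_1-M_{12}b_{k+1})/M_{11}\sim\sigma\Lambda/(\Lambda+k+1).$$
Only the factor-two hypothesis was used, so the errors do not accumulate. This proves (4.8).

*The final position.* At the end, $b=0$, $a=o(\sigma)$, $T\le1$ and $g=g_0+Du+O(D\bar z)q$. By (4.9),
$$\bar B=M_{11}u'u'^T+\frac{\det M}{M_{11}}qq^T+A',\qquad u'=u+ag+\frac{M_{12}}{M_{11}}q .$$
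Since $(1+\sigma D)u=\sigma(g+2w/U')+O(\bar z)q$, we can write $u'=\sigma'(g+w_+/U_+)$ with
$$\sigma'\sim\sigma,\qquad U_+\sim U'/2,\qquad w_+=w+O(\bar zU'/\sigma)q .$$
Comparison with (4.2) gives $\hat P_+\sim N^\eta\hat P/4$, the assertion about $A$, and (S1).

Because $A'v_k=0$, the $E$-component of $x_k-x_0$ has norm at most $\bar\zeta$. Also $g_0^Tv_k=O(1)$ and $w^Tv_k=O(U')$. So the block has diameter $O(U'\sum\Delta_k+\bar\zeta)=O(t/j^3)$, which gives (S2).

*Realization.* Let $\chi=u^T(x-x_0)$ and $\zeta=q^T(x-x_0)$. At the iterates, $l_k:=\chi_{k+1}-\chi_k=\Delta_ka_k\ge N^{-1-4\eta}$. Put $\epsilon=N^{-3/4}$ and $\vartheta=\bar z/(2\epsilon)$. By (4.7), $\vartheta\bar\zeta=o(l_k)$. Define
$$\varphi_j=F(\chi)+F_+(\chi+\vartheta\zeta)+F_-(\chi-\vartheta\zeta)+\bar\Delta\,W(\zeta/\bar\zeta),$$
$$F''(\chi)=(1-2\epsilon)\phi_0(\chi/\sigma),\qquad F_\pm''(\chi)=\epsilon\sum_k\Big(1\pm\frac{z_k}{\bar z}\Big)\phi_1\Big(\frac{\chi-\chi_k}{l_k}\Big),$$
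where $F,F_\pm$ and their first derivatives vanish at $0$. The remaining functions are fixed and smooth:

- $\phi_0\ge0$ has compact support and equals one on $[-1,1]$;
- $\phi_1\ge0$ has support in $[1/3,2/3]$ and integral one;
- $W$ is convex and vanishes on $[-1,1]$, with $W(\pm1/\rho)\ge2/\rho$ and $W''$ compactly supported.

The gradient increment of $\varphi_j$ over step $k$ is $l_k(u+z_kq)=y_k$. Each step passes (2.1), since its remainder is at most $r_k\Delta_k=o(\Delta_k)$. For $k\ge1$, the point $x_k+s_k/\rho$ has $|\zeta|\ge\bar\zeta/\rho$. The remainder there is at least $2\bar\Delta/\rho\ge\Delta_k/\rho$, so this point is rejected.

The three kinds of terms have Lipschitz constants $O(\sigma^2)$, $O(\epsilon)$ and $O(\bar\Delta/\bar\zeta)$. The Hölder constants of their Hessians are $O(\sigma^2)$, $O(\epsilon N^{\nu(1+4\eta)})$ and $O(\bar\Delta/\bar\zeta^p)=O(N^{-2\eta})$. All six bounds are $O(t^{10})$, which proves (S3). □

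**Lemma 4.5.** *In a standard position with $\hat P\ge N/2$, let $q_1,q_2\in E$ be orthonormal eigenvectors of $A$ with reserves $h_1\ge h$, where $N^\eta\le h\le N^{J\eta}$. There is a stage that changes $A$ only on $\Pi=\operatorname{span}(q_1,q_2)$. After it, the two reserves on $\Pi$ are at least $N^\eta h$ and $N^{\eta+\eta\nu/2}$.*

**Proof.** Put $c=N^{-\eta}$, and define $V,Y,\Gamma$ by
$$h=c^3V^{1+1/p},\qquad Y=t^3V^{-1+1/p},\qquad \Gamma=cV^{-1+1/p}=h/(cV)^2 .$$
From $h\ge1/c$ and $p<3$, and from (4.4), respectively,
$$cV^{1/p}\ \text{ and }\ Nh/V^2\ \text{ are at least fixed positive powers of }N. \tag{4.12}$$

Take the long step with $y=w'/U$, where $w'=w-(U/V)q_1$. It gives $S=\beta w'w'^T+A$ and $\tilde g=-q_1/V$.

As long as $y\in\Pi$, only the $\Pi$-block of $S-\beta w'w'^T$ changes, and the steps have $w'^Ts=0$ and $E$-component in $\Pi$. In Steps 1–3 we write $S$ for this $2\times2$ block and identify $\tilde d,\tilde s$ with their coordinates in $\Pi$. Step $i$ starts at $x_i$.

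*Step 1.* By (4.12), $\theta\to1$. So $\hat g=-q_1/V'$ with $V'\sim V$, and $\bar S=\operatorname{diag}(0,1/h)$. If the unit step is shorter than $t^2$, first take an idle step. Then take
$$\tilde s_1=(\tau_1,0),\quad \tau_1\asymp t^2,\qquad y_1=Y(c,1).$$
We have $\Delta_1\asymp t^2/V$, $\ r_1=cYV'\to\infty$ and $r_1\Delta_1\asymp t^5\Gamma$. By Lemma 4.2,
$$S_2=\frac{q_2q_2^T}h+\frac{y_1y_1^T}{r_1\Delta_1},\qquad \tilde g_2=y_1-\frac{q_1}{V'}=\Big(1-\frac1{r_1}\Big)y_1+\frac{q_2}{cV'} .$$
Hence $y_1^T\tilde d_2=-(r_1-1)\Delta_1$ and $q_2^T\tilde d_2=-h/(cV')$. It follows that
$$\gamma_2\sim\Gamma,\qquad \tilde d_2\sim V\Gamma(1,-c),\qquad \det S_2=\frac{c^2Y^2}{hr_1\Delta_1},\qquad \|S_2\|=O\Big(\frac{Y^2}{r_1\Delta_1}\Big).$$
The last estimate uses $hY^2\sim r_1^2\Gamma$. By (4.12), $\vartheta:=1/\theta_2-1=1/(P_2\gamma_2)$ tends to zero.

*Step 2.* Choose $\alpha_2$ so that $\Delta_2\asymp t^3/V$. Then $\alpha_2\sim\Delta_2/\Gamma=o(1)$ and $\|\tilde s_2\|\asymp t^3$. Apply Lemma 4.2(iii) with $d'=(0,-1)$ and $r=\theta_2$. Equation (4.3) becomes
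$$\theta_2(1-\theta_2)\Delta_2=\xi Y-\xi^2q_2^T\bar S_2q_2 .$$
Since $\Delta_2\|S_2\|=o(Y^2)$, it has a root $\xi\sim\vartheta\Delta_2/Y$. With this root,
$$y_1+y_2=q_1/V'+\xi\bar S_2q_2,\qquad y_2=-Y(q_2+o(1)), \tag{4.13}$$
$$\tilde d_3=(0,-\xi/\theta_2),\qquad S_3=(Y^2/\Delta_2)\big(q_2q_2^T+o(1)\big).$$
Thus $\tilde g_3=\vartheta Y(q_2+o(1))$, $\ \gamma_3\sim\vartheta^2\Delta_2$ and $\theta_3\sim\vartheta\alpha_2$. Put $X=Y/\alpha_2\asymp cV^{-\nu/p}$, and note that $X=O(c^{1+\nu})$ by (4.12). Then
$$\hat g_3=X(q_2+o(1)),\qquad \hat P_3\sim\alpha_2/\Gamma\asymp t^3/(cX).$$
The matrix $\bar S_3$ annihilates $q_2$, so $\bar S_3=q_1q_1^T/h'$ for some $h'$. The determinant formula for the update gives $\det S_3=\det S_2/\alpha_2$. Therefore
$$h'=\frac{q_2^TS_3q_2}{\det S_3}\sim\frac{hr_1\Delta_1}{c^2\Gamma}\asymp t^5N^{2\eta}h. \tag{4.14}$$

*Step 3.* Take an idle step. Its length is $O(\xi+1/N)$.

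*Step 4.* Take $\tilde s_4=(0,-\tau_4)$ with $\tau_4\asymp t^{3/2}$, so that $\Delta_4\sim X\tau_4$. We now return to the whole space $Z$. Apply Lemma 4.2(iii) with $d'=e_1$, and with $\xi'=j^8U/\hat P_3\approx cX$ in place of $\xi$.

Equation (4.3) reads $r(r-1)\Delta_4=\beta\xi'^2$, so its positive root tends to one. Also
$$y_4=-r\hat g_3-\xi'\beta w'=-X(q_2+o(1)).$$
Expansion gives
$$S_5=r\beta\,w_+w_+^T+A_+,\qquad w_+=w'+\frac{\xi'\hat g_3}{r\Delta_4},\qquad A_+|_\Pi=\frac{q_1q_1^T}{h'}+\frac{\hat g_3\hat g_3^T}{\Delta_4},$$
with $A_+=A$ on $\Pi^\perp$.

We have $\tilde d_5=(\xi'/r)e_1$, $\ \tilde g_5=-\xi'\beta w_+$ and $P_5\gamma_5\sim\hat P_3\beta\xi'^2\approx cX$. Hence
$$\bar S_5=A_+,\qquad \hat g_5=-w_+/U_+,\qquad U_+\sim j^8U,\qquad \hat P_5\sim\beta U_+^2\asymp j^7U_+/t_{j+1}.$$

*Step 5.* Take an idle step to obtain $T\le1$. Its length is $\approx cX$.

The position is now standard and $w_+=w+O(t)$, so (S1) holds. The block has diameter $O(t^{3/2})$, so (S2) holds. The smaller eigenvalue of $A_+|_\Pi$ is at most $1/h'$, and the larger is at most $1/h'+O(X/\tau_4)$. Together with (4.14), this gives the stated reserves.

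*Realization.* Put
$$\ell_1=0,\qquad \ell_2=y_1^T(x-x_2)+\kappa\Delta_1,\qquad \ell_3=\ell_2+y_2^T(x-x_3)+\kappa\Delta_2 .$$
The Cauchy–Schwarz inequality gives $|s_1^T\bar S_2q_2|\le(r_1\Delta_1\|S_2\|)^{1/2}=O(Y)$, and $\bar S_2s_2=0$. By (4.13), the increments of $\ell_3$ over Steps 1, 2 and 3 are therefore $(1+o(1))\Delta_1$, $O(\Delta_2)$ and $o(\Delta_2)$. Since $\Delta_2=o(\Delta_1)$, we obtain the following values.

- At $x_1$: $\ell_2=(\kappa-r_1)\Delta_1$ and $\ell_3=(\kappa-1+o(1))\Delta_1$. Both are still smaller at the start of the optional idle step.
- At $x_2$: $\ell_2=\kappa\Delta_1$ and $\ell_3=\ell_2-(\theta_2-\kappa)\Delta_2$.
- At $x_3$ and $x_4$: $\ell_3\sim\kappa\Delta_1$ and $\ell_3\ge\ell_2+\kappa\Delta_2$.

At each point, the intended piece exceeds the other two by at least a constant times $\Delta_2$. For a small fixed $\epsilon$, let
$$\varphi=\max\nolimits_{\epsilon\Delta_2}\big(\max\nolimits_{\epsilon\Delta_2}(\ell_1,\ell_2),\ell_3\big).$$
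By (4.1), $\varphi$ realizes the run up to $x_4$. By Lemma 4.1, $\operatorname{Lip}\varphi=O(Y)$ and $[\varphi]=O(Y^p/\Delta_2^{p-1})=O(t^3)$.

Let $\ell_4=\ell_3+y_4^T(x-x_5)+\kappa\Delta_4$. The points up to $x_4$ lie within $O(t^2)=o(\tau_4)$ of $x_4$, so at these points $\ell_4\le\varphi-(1-\kappa-o(1))\Delta_4$. At $x_5$ and $x_6$ we have $\ell_4\ge\varphi+(\kappa-o(1))\Delta_4$, because $Y=o(X)$.

Hence $\varphi_j=\max_{\epsilon\Delta_4}(\varphi,\ell_4)$ realizes the whole block, again by (4.1). It satisfies $\operatorname{Lip}\varphi_j=O(X)$ and $[\varphi_j]=O(t^3+X\tau_4^{1-p})$. This proves (S3). □

**Theorem 4.6.** *Let $0<\nu<(\sqrt5-1)/2$. There is a dimension $n=n(\nu)$ with the following property. For all $\varepsilon_1,\rho\in(0,1)$, there are a point $x_0\in\mathbb R^n$ and a function $f$ satisfying Assumption (A) such that Algorithm 2.1 with $B_0=I$ has $y_k^Ts_k>0$ for every $k$, and its iterates converge to a point $\bar x$ with $g(\bar x)\ne0$.*

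**Proof.** We group the stages into cycles. A cycle starting at stage $j$ uses $N=t_j^{-1/\delta}$ throughout. It starts in a standard position in which
$$\text{one reserve is at least }2N^{(J-1)\eta},\text{ and all reserves are at least }N^\eta. \tag{4.15}$$
For the first cycle, take $j_0$ large and put
$$g=e_0,\quad w=e_1,\quad U=t_{j_0}^{-2},\quad A=N^{-J\eta}I_E,\quad B=N(g+w/U)(g+w/U)^T+A+gg^T,$$
where $I_E$ is the orthogonal projector onto $E$.

In each cycle, set aside an eigenvector $q$ with the largest reserve, and use it in every application of Lemma 4.4. Begin with one such application. The other $2^{J-1}$ eigenvectors in $E$ enter rounds $l=1,\dots,J-1$.

Round $l$ starts with $2^{J-l}$ orthonormal eigenvectors whose reserves are at least $N^{l\eta}$. Split them into pairs. If the smaller reserve of a pair is below $N^{(l+1)\eta}$, apply Lemma 4.4 until $\hat P\ge N/2$, which takes at most $2/\eta$ stages, and then apply Lemma 4.5 to that pair. From the plane of each pair, keep an eigenvector with the larger reserve for the next round. This reserve is at least $N^{(l+1)\eta}$.

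The number of stages in a cycle is bounded independently of $j$. So the reserve of $q$ stays above $N^{(J-1)\eta}$, and $t=N^{-\delta+o(1)}$ throughout the cycle. At its end, one reserve is at least $N^{J\eta}$ and all are at least $N^{\eta+\eta\nu/2}$. The next cycle uses $N^{1+o(1)}$ in place of $N$, so (4.15) holds again. The construction therefore continues indefinitely.

Stage $j$ changes $g$ and $w$ by $O(t_j)$. For large $j_0$, the bounds $\|g-e_0\|\le1/5$ and $\|w-e_1\|\le1/5$ thus hold throughout. Lemma 4.3 provides $f$ and a limit $\bar x$, and $\|g(\bar x)\|\ge4/5$.

Finally, Algorithm 2.1 and Assumption (A) are invariant under invertible linear changes of variables. One such change makes $B_0=I$. □

## 5. Concluding remarks

By Theorems 3.6 and 4.6, Algorithm 2.1 minimizes every function satisfying Assumption (A), in every dimension, exactly when $\nu\ge(\sqrt5-1)/2$. In particular, the curvature condition cannot be removed from Powell's theorem under its original $C^2$ hypothesis.

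The dimension in Theorem 4.6 is large, and it grows without bound as $\nu\uparrow\nu_*$. We do not determine the threshold in a fixed dimension. Both theorems concern the classical update and the monotone linesearch. They do not cover the modified update or the nonmonotone search of [6].
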